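# The Cost of Feedback in Granger-Causal Discovery for Large Heterogeneous Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how weak Granger causality can be and still be detected in a heterogeneous panel whose covariate may respond to past outcomes. The $N$ units are independent, stable and sub-Gaussian, and are observed for $T$ periods. Each has a degenerate sample design with probability at most a small $\delta$, where $\log(N/\delta)\le cT$. Suppose that at least $s$ units are causal, and that every causal unit has $T|\beta_i|^2\ge\lambda$. We prove that uniformly reliable detection requires $\lambda$ to be at least of order
$$\psi+(\delta\psi)^{2/3}+\delta^2/T,\qquad \psi=\log(1+\sqrt N/s).$$
A test tuned to $s$ and $\delta$ attains this bound, with a logarithmic factor on the last term only. The first term is the classical Gaussian rate. The second shows that, for fixed $\delta$ and dense alternatives, feedback slows the rate from $N^{-1/2}$ to $N^{-1/3}$. The third comes from a stationary random-coefficient panel in which every unit is causal, yet the sample has exactly the law of a non-causal panel for every $N$.

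## 1. Introduction

A series Granger-causes another when its past helps to forecast it (Granger, 1969). Panel tests of non-causality pool evidence that is too weak to be seen in any one unit. Dumitrescu & Hurlin (2012) average unit-level Wald statistics, and Juodis et al. (2021) use a bias-corrected pooled estimator.

Gu & Yu (2026) add a thresholded maximum of the Wald statistics to such a pivotal test, following the power enhancement principle of Fan et al. (2015). Their guarantee covers one causal unit with noncentrality of order $\log N\log\log T$, when $\log N=o(T^{1/7})$. Weak and dense signals are left to the pivotal test, which may be chosen freely. We ask how far any choice of the two components can go.

The natural benchmark is the Gaussian sequence model. There, $s$ nonzero means out of $N$ become detectable when their squares are of order $\psi=\log(1+\sqrt N/s)$ (Baraud, 2002; Collier et al., 2017). For $s=N$ this is $N^{-1/2}$, which corresponds to the local alternatives of Pesaran & Yamagata (2008).

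A Granger-causality model, however, only requires innovations to be independent of the *past*. The covariate may react to them, differently in each unit. Such feedback is known to prevent identification of average coefficients in short panels (Chamberlain, 2022; Lee, 2026; see Bonhomme, 2026). If the sampling rule does not depend on a unit's parameters, Gaussian likelihood methods remain valid across many adaptive experiments (Adusumilli et al., 2026). These works do not give a detection rate in $(N,T,s)$ under unit-specific feedback.

In this work, we find that rate, apart from a logarithm in one term. For $s\le\sqrt N$, feedback costs only a constant factor. For denser signals there are two further regimes, which to our knowledge are new: a cube-root regime, and a floor at which more units do not help. The obstruction is a covariate that occasionally stops moving. It need affect only a vanishing fraction of the units.

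## 2. Methods

### 2.1. Model Setup

We observe $N$ independent units at dates $1-K,\dots,T$, with $K$ fixed. Suppressing the unit index $i$,
$$y_t=\alpha+\sum_{k=1}^K\gamma_ky_{t-k}+\sum_{k=1}^K\beta_kx_{t-k}+\epsilon_t=\theta^\top z_t+\epsilon_t. \tag{1}$$
Here $z_t$ stacks $v_t=(1,y_{t-1},\dots,y_{t-K})^\top$ and $\mathbf x_t=(x_{t-1},\dots,x_{t-K})^\top$. Coefficients and laws may differ across units. A unit is *causal* if $\beta\ne0$.

**Notation.** Let $\mathcal F_t=\sigma(y_r,x_r:r\le t)$ and $T_1=\lfloor T/2\rfloor$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. Put $\hat z=z/|z|$. We fix an error tolerance $\eta\in(0,1)$ and a known integer $A\ge A_0(K)$, with $A_0(K)$ sufficiently large. Constants $c,C>0$ depend only on $K,A,\eta$. The parameter $\delta$ is defined in Assumption 3.2, and $q=\log(T/\delta)$.

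### 2.2. A Least Favorable Feedback Rule

Let $x_t\in\{-1,1\}$. Give each unit two signs $\omega=(\omega_+,\omega_-)$, and set
$$y_t=b\,\omega_{x_{t-1}}+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,1).$$
If the signs agree, then $y_t=\pm b+\epsilon_t$ and the unit is non-causal. Otherwise $y_t=\pm bx_{t-1}+\epsilon_t$. As in secret sharing, one sign alone says nothing about their product. We therefore freeze $x$ whenever one sign is revealed, which hides the other.

Divide time into blocks of length $\ell\le T$, with a uniformly random offset. A block $I$ has *design* $(x_{t-1})_{t\in I}$ and *response* $Y=(y_t)_{t\in I}$. Given the design, $Y$ has density
$$p_\omega=\bar p\,(1+\omega_+m_+)(1+\omega_-m_-),\qquad m_a=\tanh\Big(b\sum_{t\in I:\,x_{t-1}=a}y_t\Big),$$
where $\bar p$ is the average of the four densities. Let $\mathcal B=\{|m_+|,|m_-|\le1/4\}$ if the design is nonconstant, and $\mathcal B=\mathbb R^\ell$ otherwise. Define
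$$p_\omega^a=\bar p\,(|m_a|+\omega_am_a)1_{\mathcal B}\quad(a=\pm1),\qquad p_\omega^0=p_\omega-p^+_\omega-p^-_\omega. \tag{2}$$
All three pieces are nonnegative, since on $\mathcal B$
$$p_\omega^0=\bar p\,(1-|m_+|-|m_-|+\omega_+\omega_-m_+m_-). \tag{3}$$

At the end of each block, draw an unobserved *label* $a\in\{-1,0,1\}$ with probability $p^a_\omega(Y)/p_\omega(Y)$. Put $H=\lceil4T/\ell\rceil$. If the last $H$ labels are zero, the next design consists of fresh fair signs. Otherwise it is *frozen* at the most recent nonzero label. For $\ell=1$, (2) is the maximal coupling of $\mathcal N(b,1)$ and $\mathcal N(-b,1)$.

### 2.3. A Matching Test

Fix a unit and a lag $k$, and let $e$ be the coordinate vector with $\theta^\top e=\beta_k$.

**Epochs.** Put $\tau_0=0$. Epoch $j$ starts at date $\tau_{j-1}+1$. It ends at the first date $\tau_j$ when the running product of the projections $I-\hat z_t\hat z_t^\top$ over the epoch has norm at most $1/2$, or at $T_1$ if that comes first. Let $J$ be the number of epochs and $n=\lfloor T/(13A^4)\rfloor$.

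**Weights.** Take $\mathcal F_{\tau_{j-1}}$-measurable *stakes* $u_j$, with $u_j=0$ for $j>J$. Start with $d=0$, and add $u_je$ to $d$ when epoch $j$ begins. At each date $t\le T_1$, set
$$w_t=z_t^\top d/|z_t|^2,\qquad d\leftarrow d-w_tz_t. \tag{4}$$
For $t>T_1$, keep the same update but use $w_t=v_t^\top d^v/|v_t|^2$, where $d^v$ is the part of $d$ corresponding to $v_t$. If $\bar d$ is the final value of $d$, define
$$V=\sum_{t=1}^Tw_ty_t-A|\bar d^v|.$$
Recursion (4) is Kaczmarz's (1937) iteration. Deshpande et al. (2018) use similar predictable weights for adaptive regression, and Arellano & Bover (1995) remove nuisance parameters with future observations.

**Stakes.** First run (4) with the pilot stakes $1\{j\le n\}$, and let $S_j$ be the resulting sum $\sum_{t\le\tau_j}w_ty_t$. Then compute $V$ from a second run with the following stakes. Unlisted stakes are zero, and $\kappa\ge2A$ is a sufficiently large constant.

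- If $s<\sqrt N$, use $u_j=\operatorname{sgn}(S_n)1\{S_n^2>\kappa n\psi\}$ for $n<j\le2n$.
- If $s\ge\sqrt N$, let $R$ be the point of $[1,\sqrt T]$ nearest to $\sqrt T(\psi/\delta^2)^{1/3}$. With $G_j=S_j-\sum_{l\le j}u_l$, use $u_j=f(G_{j-1})$ for $j\le2n$ and $u_j=G_{2n}/n$ for $2n<j\le3n$, where
$$f(g)=\int_0^g\big(1+(R-|r|)_+/\kappa\big)^{-2}dr. \tag{5}$$

Rule (5) keeps the cumulative stake within about $R$ of the accumulated evidence, so little is lost if the covariate freezes. It is a discrete analogue of the Brownian pursuit of Lifshits & Setterqvist (2015).

Sum $V$ over units and lags. For a sufficiently large constant $B$, reject when the sum exceeds $Bs\sqrt T$ in the first case, or $B\sqrt{NT}/R$ in the second.

## 3. Theoretical Properties

All proofs are in Appendix A.

**Assumption 3.1.** The process $(y_t,x_t)$ is stationary and ergodic. The innovation $\epsilon_t$ is independent of $\mathcal F_{t-1}$, with mean zero and variance at least $1/A$. The sub-Gaussian norms of $\epsilon_t$ and $x_t$ are at most $A$, and $|\theta|\le A$. The covariance matrix of the $2K$ lags is at least $I/A$. The coefficients of $(1-\sum_k\gamma_kw^k)^{-1}=\sum_l\pi_lw^l$ satisfy $|\pi_l|\le Ae^{-l/A}$.

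Divide the dates $1,\dots,T_1$ into consecutive windows of length $A$. Call a window *informative* if $\sum\hat z_t\hat z_t^\top\succeq I$ over that window. Let $\mathcal D$ be the event that the sample is *degenerate*, meaning that fewer than $T/A^2$ windows are informative.

**Assumption 3.2.** $\mathbb P(\mathcal D)\le\delta$.

Assumption 3.1 is a uniform version of the conditions of Gu & Yu (2026), with stability made explicit. Assumption 3.2 quantifies their ergodicity condition, which supplies no rate by itself. Our class is contained in theirs, so our lower bounds apply to their setting.

Let $\mathcal P(\delta)$ be the class of unit laws satisfying both assumptions. For panels with all units in $\mathcal P(\delta)$, we test
$$H_0:\ \text{no unit is causal}$$
against
$$H_1(s,\lambda):\ \text{at least } s\text{ units are causal, and every causal unit has } T|\beta_i|^2\ge\lambda.$$
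The *risk* of a test is the sum of its worst-case Type I and Type II errors.

**Proposition 3.3.** *Let $T\ge C$, $e^{-cT}\le\delta\le1$, $0<\lambda\le c\delta^2$ and $b=\sqrt{\lambda/T}$. For a suitable $\ell$, the four stationary laws of Section 2.2 belong to $\mathcal P(\delta)$. Let $Q_0$ and $Q_1$ be the sample laws obtained by mixing equally the two non-causal and the two causal types, respectively. Then*
$$\chi^2(Q_1\|Q_0)\le C\lambda^3/\delta^2,$$
*and $Q_1=Q_0$ whenever $\lambda\le c\delta^2/T$.*

Without feedback, the divergence would be of order $\lambda^2$. The extra power of $\lambda$ produces the cube root. The last assertion holds for each unit, so slopes of order $\delta/T$ can be invisible for every $N$.

**Theorem 3.4** (Limits of Power Enhancement). *Suppose that $1\le s\le N$ and*
$$T\ge C,\qquad 0<\delta\le\eta/8,\qquad\log(N/\delta)\le cT. \tag{6}$$
*If $\lambda\le c\{\psi+(\delta\psi)^{2/3}+\delta^2/T\}$, every test has risk at least $1-\eta$.*

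**Theorem 3.5** (Attainability). *Under (6), the test of Section 2.3 has risk at most $\eta$ if*
$$\lambda\ge C\{\psi+(\delta\psi)^{2/3}+\delta^2q^3/T\}.$$

For $s=1$ and $N\ge2$, the critical strength is of order $\log N$. On this class, the threshold of Gu & Yu can therefore be improved in order by the factor $\log\log T$, and no further. For $s=N$ and $q^3\le T$, the two theorems give the following orders.

| Number of units | Critical $\lambda$ |
|---|---|
| $N\le\delta^{-4}$ | $N^{-1/2}$ |
| $\delta^{-4}\le N\le\delta^{-4}T^3/q^9$ | $(\delta^2/N)^{1/3}$ |
| Larger $N$ satisfying (6) | between $\delta^2/T$ and $\delta^2q^3/T$ |

In this range, the Gaussian rate is attainable exactly when $\delta=O(N^{-1/4})$. Beyond that point, no pivotal test or enhancement component can restore it.

## 4. Discussion

Feedback leaves the order of the sparse detection threshold unchanged, but it limits the gain from pooling weak signals. Our results are minimax statements. The least favorable laws depend on $T$, have slopes of both signs, and use feedback that depends on the unit's coefficients.

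The matching test is meant to establish sharpness. It uses $s$, $\delta$ and $A$, and we have not evaluated it numerically. Adaptation to these parameters, and the factor $q^3$ at the floor, remain open.

## A. Technical Lemmas and Proofs

### A.1. Lemmas

These lemmas concern one unit in $\mathcal P(\delta)$, with $T\ge C$. They are needed only for Theorem 3.5.

**Lemma A.1.** *If $m$ unit vectors satisfy $\sum_t\hat z_t\hat z_t^\top\succeq I$, the product of the projections $I-\hat z_t\hat z_t^\top$ has squared norm at most $1-m^{-2}$. Consequently, $J>4n$ on $\mathcal D^c$.*

*Proof.* Apply the projections in turn to a unit vector $d_0$, and put $c_t=\hat z_t^\top d_{t-1}$. Then $|d_m|^2=1-\sum c_t^2$ and $|\hat z_t^\top d_0|\le\sum_{r\le t}|c_r|$. Hence
$$1\le\sum_t(\hat z_t^\top d_0)^2\le m^2\sum_tc_t^2.$$
An epoch therefore contains at most $2A^2$ whole informative windows. At most $J$ windows straddle epochs. On $\mathcal D^c$, this gives $T/A^2\le3A^2J$. ∎

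**Lemma A.2.** *Let $\Pi_r$ be the product of the projections $I-\hat v_t\hat v_t^\top$ over $r$ consecutive dates. Then $\mathbb E\|\Pi_r\|^2\le C(e^{-cr}+|\beta|^4)$.*

*Proof.* The innovations are i.i.d., and $y_t=\sum_l\pi_l(\alpha+\epsilon_{t-l}+\beta^\top\mathbf x_{t-l})$. For $l_0\ge K$, form $v_t'$ from
$$y_t'=\alpha\sum_l\pi_l+\sum_{l\le l_0}\pi_l\epsilon_{t-l}.$$
Given earlier innovations, the $K$ lags of $y'$ are a shifted unit-triangular transform of $(\epsilon_{t-1},\dots,\epsilon_{t-K})$, with bounded entries. Thus $\mathbb Ev'_tv_t'^\top\succeq cI$ and $\mathbb E|v'_t|^4\le C$. By Cauchy–Schwarz, $\mathbb E\hat v'_t\hat v_t'^\top\succeq c_1I$, with $c_1$ independent of $l_0$.

The average of $|v_t-v_t'|$ over the $r$ dates is at most $\sum_ta_t|\epsilon_t|+\Delta$. Here the $a_t$ are deterministic, $0\le a_t\le C/r$, $\sum a_t\le Ce^{-l_0/A}$, and $\|\Delta\|_4\le C|\beta|$. Fix $l_0$ large. Sub-Gaussian concentration and Markov's inequality bound this average by $c_1/40$, except with probability $C(e^{-cr}+|\beta|^4)$.

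The sequence $v'_t$ is $(l_0+K)$-dependent. For a large constant $m\ge4/c_1$, Chebyshev's inequality shows that a window of length $m$ has $\sum\hat v_t'\hat v_t'^\top\succeq c_1mI/2$ with probability at least $1/2$. Alternate windows are independent. By Hoeffding's inequality, at least $r/(5m)$ windows have this property, except with probability $Ce^{-cr}$.

The map $v\mapsto\hat v\hat v^\top$ is 1-Lipschitz on $\{|v|\ge1\}$. Replacing $v'$ by $v$ therefore changes at most $r/(10m)$ window sums by more than $c_1m/4$. At least $r/(10m)$ windows remain informative for $v$. Apply Lemma A.1. ∎

We next record some properties of (4). Let $D_j$ be the value of $d$ just after stake $j$ is added, and $d_j$ its value at the end of that epoch. Put $u^*=\max_j|u_j|$. Each step reduces $|d|^2$ by $w_t^2|z_t|^2\ge w_t^2$. For $j\le J$, the definition of epochs gives $|D_j|\le|u_j|+|D_{j-1}|/2$. Therefore
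$$|d_j|\le|D_j|\le2u^*,\qquad\sum_{t\in\text{epoch }j}w_t^2\le|D_j|^2,\qquad\sum_{j\le J}|D_j|^2\le4\sum_ju_j^2. \tag{S.1}$$

For the pilot run, substituting (1) gives
$$S_j=(j\wedge n)\beta_k-\varrho_j+Z_j\qquad(j\le J), \tag{S.2}$$
where $\varrho_j=\theta^\top d_j$ and $Z_j=\sum_{t\le\tau_j}w_t\epsilon_t$. We have $|\varrho_j|\le2A$, and $|\varrho_{2n}|\le2^{1-n}A$ on $\mathcal D^c$. The weights are predictable, with squared sum at most $4$ per epoch. Thus $Z_{j\wedge J}$ is a martingale whose increments have conditional sub-Gaussian norm at most $C$. In particular,
$$\xi=\max_{j\le J\wedge2n}|S_j-S_{j-1}|\quad\text{satisfies}\quad\|\xi\|_p\le C\sqrt{p+\log T}\quad(p\ge2). \tag{S.3}$$
Finally, since $\delta^{-1/q}\le e$, Hölder's inequality gives
$$\mathbb E[|X|1_{\mathcal D}]\le e^2\delta\|X\|_{q/2}\quad\text{for every }X. \tag{S.4}$$

**Lemma A.3.** *Suppose the stakes vanish for $j>3n$ and $\|u^*\|_p\le C\sqrt{p+\log T}$ for all $p\ge2$. With $F=\sum_ju_j$, we have $V=\beta_kF+M-\mathcal E$, where*
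$$\mathbb EM=0,\qquad\mathbb EM^2\le C\,\mathbb E\sum_ju_j^2,$$
$$\mathbb E|\mathcal E|\le C\big(|\beta|\delta q^{3/2}+|\beta|^2\sqrt{T\log T}+e^{-cT}\big).$$
*If $\beta=0$, then $\mathcal E\ge0$.*

*Proof.* Since $\sum_tw_tz_t=Fe-\bar d$, the identity holds with $M=\sum_tw_t\epsilon_t$ and $\mathcal E=\theta^\top\bar d+A|\bar d^v|$. This also proves the last assertion. After $T_1$, each step reduces $|d^v|^2$ by at least $w_t^2$. With (S.1), this gives $\sum_tw_t^2\le8\sum_ju_j^2$, which proves the claims on $M$.

Start $\Pi_r$ at date $T_1+1$. We have $|\bar d^v|\le2u^*\|\Pi_{T-T_1}\|$, so Lemma A.2 gives
$$\mathbb E|\bar d^v|\le C\sqrt{\log T}\,(e^{-cT}+|\beta|^2).$$

For the remaining coordinates $\bar d^x$, put $X_r^2=\sum_{t=T_1+1}^{T_1+r}|\mathbf x_t|^2$, so that $\|X_r\|_p\le C\sqrt{rp}$. Split the sum $\sum_{t>T_1}w_t\mathbf x_t$ after $r$ terms. Cauchy–Schwarz gives
$$|\bar d^x|\le|d_J|\big(1+X_r+\|\Pi_r\|X_{T-T_1}\big),$$
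with the last term omitted if $r\ge T-T_1$. Take $r=\lceil Cq\rceil$ with $C$ large.

On $\mathcal D^c$ we have $J>4n$, so $|d_J|\le2^{1-n}u^*$. This event contributes at most $Ce^{-cT}$ to the expectation. On $\mathcal D$, the first two terms contribute at most $C\delta q^{3/2}$, by (S.4). By Hölder's inequality with exponents $4,2,4$, the third contributes at most
$$C\sqrt{T\log T}\,(e^{-cr}+|\beta|^2)\le C\delta+C|\beta|^2\sqrt{T\log T}.$$
Conclude from $|\mathcal E|\le2A|\bar d^v|+|\beta||\bar d^x|$ and $|\beta|\le A$. ∎

**Lemma A.4.** *For the stakes built from (5), $|G_j|\le R+\xi$ for $j\le J\wedge2n$, and $u^*\le\kappa+\xi$. Moreover,*
$$\mathbb E\sum_ju_j^2\le CT(R^{-2}+|\beta|^2).$$

*Proof.* The function $f$ is odd. Its derivative lies in $(0,1]$, is nondecreasing in $|g|$, and equals $1$ for $|g|\ge R$. For $0\le g\le R$,
$$f(g)=\frac{\kappa^2}{\kappa+R-g}-\frac{\kappa^2}{\kappa+R}.$$
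Also, $1/\sqrt{f'}$ is at least $1$ and is $1/\kappa$-Lipschitz. These facts give
$$|g-f(g)|\le|g|\wedge R,\qquad|f(g)|\le\kappa+(|g|-R)_+, \tag{S.5}$$
$$\sqrt{f'(g)}\le|f(g)|/\kappa+\kappa/R,\qquad f'(g+h)\le f'(g)(1+|h|/\kappa)^2. \tag{S.6}$$
Since $G_j=G_{j-1}-f(G_{j-1})+S_j-S_{j-1}$, the first two claims follow from (S.5) and $R\le n$.

Let $\Phi(g)=\int_0^gf\ge0$ and $\tilde G_j=G_j+\varrho_j$. Fix $j\le2n$, condition on $\mathcal F_{\tau_{j-1}}$, and work on $\{j\le J\}$. Write $g=\tilde G_{j-1}$. By (S.6), $|u_j-f(g)|\le8Af'(g)$. By (S.2), $\tilde G_j=g_1+h$, where $g_1=g-f(g)$ and
$$|\mathbb Eh|\le8Af'(g)+|\beta|,\qquad\mathbb E[h^2(1+|h|)^2]\le C_1.$$
The constant $C_1$ does not depend on $\kappa$.

Since $\Phi''\le1$, we have $\Phi(g_1)\le\Phi(g)-f(g)^2/2$. Expand $\Phi$ around $g_1$, using (S.6) and $|g_1|\le|g|$:
$$\begin{aligned}\mathbb E\Phi(\tilde G_j)-\Phi(g)&\le-\tfrac12f(g)^2+|f(g)|\big(8Af'(g)+|\beta|\big)+\tfrac12C_1f'(g)\\&\le-\tfrac14f(g)^2+C_2f'(g)+2|\beta|^2.\end{aligned}$$
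Again $C_2$ does not depend on $\kappa$. Choose $\kappa^2\ge16C_2$. By (S.6), the last expression is at most $-f(g)^2/8+C(R^{-2}+|\beta|^2)$, while $u_j^2\le Cf(g)^2+CR^{-2}$.

Take expectations and sum, using $\Phi(\tilde G_0)=0$. This proves the required bound for the stakes with $j\le2n$. The remaining stakes contribute at most $\mathbb E(R+\xi)^2/n\le C\le CT/R^2$. ∎

### A.2. Proof of Proposition 3.3

*Proof.* Let $C_0$ be a large constant and suppose $\lambda\le\delta^2/C_0$. Set
$$\ell=\lceil C_0T\lambda/\delta^2\rceil\le T,\qquad\nu=b\sqrt\ell\le C_0^{-1/2}.$$
Under each $p_\omega$, the argument of $\tanh$ in $m_a$ is Gaussian. Its absolute mean and its variance are at most $\nu^2$.

*Stationarity.* Both $\bar p$ and $\mathcal B$ are symmetric under $Y\mapsto-Y$, and $m_a$ is odd. Hence, given the design, label $a=\pm1$ has probability
$$\int_{\mathcal B}\bar p\,|m_a|\le2\nu,$$
which does not depend on $\omega$.

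Record the last nonzero label and its age, or the state "free" if the last $H$ labels are zero. This is a finite Markov chain. From every state it is free after $H$ steps with probability at least $2^{-H}$. It therefore has a unique stationary version, which is mixing. The uniform offset makes $(y_t,x_t)$ stationary and ergodic. A block's label affects only later designs, so $\epsilon_t$ is independent of $\mathcal F_{t-1}$.

*Membership in $\mathcal P(\delta)$.* Generate fair signs $x_t^0$ at all dates, independently of the innovations, and use them in unfrozen blocks. The sample is determined by at most $H$ consecutive blocks. One of these is frozen with probability at most
$$2H\cdot4\nu\le40\sqrt{T\lambda/\ell}\le40\delta/\sqrt{C_0}\le\delta/2.$$
Form $z_t^0$ from $(\epsilon_t,x_t^0)$ in place of $(y_t,x_t)$. For large $C_0$, the vectors $z_t$ and $z_t^0$ are close in $L^2$, so the lag covariance is at least $I/4$. The rest of Assumption 3.1 is immediate.

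The sequence $z_t^0$ is $K$-dependent, and $\mathbb E\hat z_t^0\hat z_t^{0\top}\succeq c_KI$, where $c_K>0$ depends only on $K$. For $A\ge A_0(K)$, a window sum exceeds $c_KAI/2\succeq2I$ with probability at least $1/2$. Alternate windows are independent. Hence at least $T/A^2$ windows have this property, except with probability at most $\delta/2$, by Hoeffding's inequality and $\delta\ge e^{-cT}$.

If no sample block is frozen, then $|z_t-z_t^0|\le\sqrt Kb\le c_K/4$, and these windows are informative. This proves Assumption 3.2.

*One block with label zero.* If the design is constant, (3) does not depend on $\omega$. Otherwise, $p^0_{\omega'}\ge7\bar p/16$ on $\mathcal B$, so for any two types
$$\int_{\mathcal B}\frac{(p^0_\omega-p^0_{\omega'})^2}{p^0_{\omega'}}\le C\int\bar p\,m_+^2m_-^2\le C\nu^4.$$
Outside $\mathcal B$, we have $p^0_\omega=p_\omega$. Under $p_{\omega'}$, the ratio $p_\omega/p_{\omega'}$ has fourth moment at most $e^{24\nu^2}$, and Markov's inequality gives $\mathbb P(\mathcal B^c)\le C\nu^8$. By Cauchy–Schwarz, the integral over $\mathcal B^c$ is also at most $C\nu^4$.

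The functions $p^0_\omega$ have a common mass of at least $1/2$. After normalization, their pairwise $\chi^2$ divergences are therefore at most $C\nu^4$.

*The whole sample.* Condition on the offset and on all designs and labels of the sample blocks. Their joint law is the same for all four types. The responses are now independent, with densities proportional to the corresponding pieces in (2).

A block frozen at $a$ can only have label $0$ or $a$. So all nonzero labels in the sample share one value $a$; take $a=1$ if there are none. Responses with a nonzero label depend on the type only through $\omega_a$.

Pair each causal type with the non-causal type having the same $\omega_a$. Paired laws differ only on blocks with label zero. Joint convexity and data processing give
$$\chi^2(Q_1\|Q_0)\le(1+C\nu^4)^H-1\le C\lambda^2\ell/T,$$
because $H\nu^4\le5\lambda^2\ell/T\le5$.

If $\ell\ge2$, then $\ell\le2C_0T\lambda/\delta^2$, which gives the stated bound. If $\lambda\le\delta^2/(C_0T)$, then $\ell=1$ and every design is constant. The paired laws coincide, so $Q_1=Q_0$. ∎

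### A.3. Proof of Theorem 3.4

*Proof.* We use the usual mixture argument. Let $Q_0$ be a mixture of non-causal laws in $\mathcal P(\delta)$, and $Q_1$ a mixture of laws in $\mathcal P(\delta)$ with $T|\beta|^2=\lambda$. Suppose that
$$\chi^2(Q_1\|Q_0)\le c'N/s^2. \tag{S.7}$$
Put $p=\min\{1,8s/(\eta N)\}$ and $Q=(1-p)Q_0+pQ_1$. Under this prior, Chebyshev's inequality shows that fewer than $s$ units are causal with probability at most $\eta/2$. Also,
$$\chi^2(Q^{\otimes N}\|Q_0^{\otimes N})\le\exp(64c'/\eta^2)-1\le\eta^2$$
for small $c'$. The total variation distance is then at most $\eta/2$, and every test has risk at least $1-\eta$.

It remains to verify (S.7), according to which term in the theorem is largest.

If $\psi$ is largest, take exogenous fair signs $x_t$. Compare $y_t=\epsilon_t$ with the equal mixture of $y_t=\pm bx_{t-1}+\epsilon_t$, where $b=\sqrt{\lambda/T}$. By (6), $b$ is small, so the membership argument of Section A.2 applies. Since $\lambda\le3c\psi$,
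$$\chi^2\le\cosh(2\lambda)-1\le36c^2(\cosh\psi-1)\le18c^2N/s^2.$$

If $(\delta\psi)^{2/3}$ is largest, then $\psi\le\delta^2$ and $\lambda\le3c(\delta\psi)^{2/3}\le3c\delta^2$. Proposition 3.3 gives $\chi^2\le Cc^3\psi^2\le Cc^3N/s^2$.

If $\delta^2/T$ is largest, the same proposition gives $\chi^2=0$. ∎

### A.4. Proof of Theorem 3.5

*Proof.* Write $L$ for the constant in the theorem. It is chosen after $\kappa$ and $B$. By (6), the terms $e^{-cT}$ in Lemma A.3 sum over the panel to at most $C$.

*Case $s\ge\sqrt N$.* Under $H_0$, we have $\sum V\le\sum M$. By Lemmas A.3 and A.4, the latter sum is centered with variance at most $CNT/R^2$. Choose $B$ so that the Type I error is at most $\eta/2$.

Under $H_1$, let $j^*=J\wedge2n$. The total stake is $F=S_{j^*}-\rho G_{j^*}$ for some $\rho\in[0,1]$, with $\rho=0$ on $\mathcal D^c$. By (S.2)–(S.4) and Lemma A.4,
$$\beta_kF\ge n\beta_k^21_{\mathcal D^c}+\beta_kZ_{j^*}-\mathcal E',\qquad\mathbb E|\mathcal E'|\le C|\beta|\delta(R+\sqrt q)+Ce^{-cT}.$$

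Put $\Lambda=n\sum_i|\beta_i|^2\ge cs\lambda$. Here $\psi\asymp\sqrt N/s$, and the choice of $R$ gives
$$\psi\sqrt T/R+\delta^2R^2/T\le2\{\psi+(\delta\psi)^{2/3}+\delta^2/T\}\le2\lambda/L.$$
Consequently,
$$1\le\sqrt{NT}/R\le C\Lambda/L,$$
and every causal unit satisfies $\delta(R+q^{3/2})\le CT|\beta_i|/\sqrt L$. The lower bound on $\sum V$ has three parts.

- The main term $n\sum_i|\beta_i|^21_{\mathcal D_i^c}$ is at least $\Lambda/2$, except with probability $2\delta$, by Markov's inequality.
- The centered term $\sum(M+\beta_kZ_{j^*})$ has variance at most $C(NT/R^2+\Lambda)\le C\Lambda^2/L$.
- The errors have total expected absolute value at most $C\Lambda\big(L^{-1/2}+\sqrt{\log T/T}\big)$.

The threshold is at most $C\Lambda/L$. For large $L$ and $T$, Chebyshev's and Markov's inequalities bound the Type II error by $2\delta+\eta/4\le\eta/2$.

*Case $s<\sqrt N$.* Here $\psi\ge\log2$ and $u^*\le1$. Let $\Delta=2A+|Z_{J\wedge n}|$, which has sub-Gaussian norm at most $C\sqrt n$. When $J\ge n$, we have $|S_n-n\beta_k|\le\Delta$. For large $\kappa$, a non-causal unit therefore places a nonzero stake on lag $k$ with probability at most $2e^{-2\psi}\le2s^2/N$.

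If $s'$ units are causal, Lemma A.3 gives $\operatorname{Var}(\sum M)\le CT(s^2+s')$. Taking $s'=0$ and $B$ large bounds the Type I error by $\eta/2$.

For a causal unit,
$$\beta_kF\ge n|\beta_k|1_{\mathcal D^c}-\sqrt{\kappa n\psi}-2\Delta.$$
Indeed, a stake of the wrong sign implies $n|\beta_k|\le\Delta$. On $\mathcal D^c$, a zero stake implies $n|\beta_k|\le\sqrt{\kappa n\psi}+\Delta$, and a stake of the correct sign gives $\beta_kF=n|\beta_k|$.

Under $H_1$, put $\Lambda=n\sum_{i,k}|\beta_{ik}|\ge cs'\sqrt{TL\psi}$, where $s'\ge s$. The threshold and the standard deviation of $\sum M$ are at most $C\Lambda/\sqrt L$. Since $|\beta_i|\le A$ and $\delta q^{3/2}\le C\sqrt{T\log T}$, all errors together have expected absolute value at most $C\Lambda\big(L^{-1/2}+\sqrt{\log T/T}\big)$. The main term is at least $\Lambda/2$, except with probability $2\delta$. As in the first case, the Type II error is at most $\eta/2$. ∎
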